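\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SO}{\textsc{SafeOpt}}
\newcommand{\PS}{\textsc{P-Safe-Bocp}}
\newcommand{\QS}{\textsc{Q-Safe-Bocp}}
\newcommand{\CS}{\textsc{C-Safe-Bocp}}

\begin{document}

\title{The Exact Price of Assumption-Free Safety in Contextual Bayesian Optimization with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many black-box systems must be tuned while they operate, under conditions that change between trials, and with only noisy measurements of whether a trial was safe. Online conformal prediction can keep the number of unsafe trials out of $T$ below a budget $K=\alpha T$, with probability $1-\delta$, for every constraint function. The known scheme for noisy feedback does so with linear regret. This paper determines what the guarantee must cost when the noise is Gaussian with known variance $\sigma^2$ and the constraint may depend on context or time. We give a Bayesian optimization scheme that is safe for every sequence of constraints and that, when a sufficiently smooth surrogate is well specified, has regret
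$(2+o(1))\lambda\sigma\sqrt{(1-\alpha)/\alpha}\,(\ln(1/\delta))^{1/4}\,T^{3/4}$
relative to the global constrained optimum, where $\lambda$ is the shadow price of the constraint. A converse shows that this rate is unavoidable on every instance with $\lambda>0$, even for an optimizer tailored to that instance, and that the constant is exact as $\delta\to0$. In particular, sublinear regret requires $K/\sqrt T\to\infty$. When the surrogate is inaccurate or absent, we find the sharp threshold for the safety margin that can be exploited: the regret is $\tilde O(\sqrt T)$ against solutions whose margin lies above it, and linear in the worst case below it. With no model at all, the threshold is an explicit constant times $(\ln\ln T/\ln T)^2$.
\end{abstract}

\section{Introduction}
\subsection{Context and Scope}
\IEEEPARstart{D}{ose} selection, controller tuning and wireless resource allocation all call for optimizing an unknown objective by trial and error, subject to an unknown safety constraint. Trials are seldom repeated under identical conditions, since each comes with its own patient, load or channel state. Moreover, the quantity that decides whether a trial was safe is measured with noise.

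Take a clinic that adjusts the dose of a drug. The most effective admissible dose lies at the edge of toxicity, this edge differs across patients, and toxicity is read from a noisy assay. Close to the edge, a reading says almost nothing about whether that patient was overdosed, and later readings concern other patients. The clinic must nevertheless promise that at most a fraction $\alpha$ of its patients are overdosed, even if its dose-response model is wrong.

Safe Bayesian optimization (BO) schemes such as \SO{} \cite{sui,berkenkamp} cannot make this promise, because they trust a surrogate model of the constraint. Zhang, Park and Simeone \cite{zhang} showed that online conformal prediction (CP) can bound the violation rate for every constraint function. Their argument also covers constraints that change at each trial, and they list contextual problems as a direction for future work. They prove no optimality guarantee, and examine the tension between safety and optimality by experiment.

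This paper asks how much optimality such an assumption-free guarantee must cost. We answer with matching upper and lower bounds, both when the surrogate happens to be right and when it is of little or no use.

\subsection{Related Work}
Regret bounds for safe and constrained BO \cite{amani,losalka,zhou} assume that the constraint lies in a known ball of a reproducing kernel Hilbert space (RKHS), and their control of violations rests on that assumption. Other works replace the norm bound with a Lipschitz constant \cite{fiedler} or estimate it from data \cite{tokmak}, and thus still restrict the constraint. Online CP \cite{gibbs,feldman} needs no such restriction. It was brought to safe BO in \cite{zhang}, on which \cite{avery} builds. For classification with uniform label noise, \cite{xi} debiases the feedback of online CP. With Gaussian noise the violation indicator has no unbiased estimator, and this is the source of the costs derived here. We know of no earlier regret bound, upper or lower, for contextual BO under the guarantee of \cite{zhang} with noisy feedback.

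Our tools come from two other literatures. From bandits we take the layered elimination of Auer \cite{auer}, in the kernel form of Valko et al.\ \cite{valko}. From offline statistics we take three ideas. Honest confidence balls for $T$ Gaussian means have normalized radius at least of order $T^{-1/4}$ \cite{li,baraud}. Moment bounds on errors can be turned into bounds on average coverage \cite{armstrong}. Non-smooth functionals are estimated by polynomial approximation, with converses by moment matching \cite{cailow,wuyang}. The closest offline result to Sec.~\ref{sec:cheb} is due to Carpentier et al.\ \cite{carpentier}, who use Chebyshev polynomials to estimate the smallest of many Gaussian means at the optimal rate up to constants. What we add is sequential control of violations against arbitrary constraints, the resulting regret bounds, and the sharp constants.

\begin{table}[t]
\caption{Schemes that are safe for every sequence of constraints, for a fixed violation rate $\alpha$}\label{tab}
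\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|l|l|}
\hline
Scheme & Surrogate & Safety margin & Regret\\
\hline
\PS{} \cite{zhang} & any & $\sigma\sqrt{2\ln T}$ & linear\\
\hline
\QS{} (this paper) & smooth, well specified & $2\sigma\sqrt{(1-\alpha)/\alpha}\,(\ln(1/\delta)/T)^{1/4}$ & $\Theta(T^{3/4})$, optimal\\
\hline
\CS{} (this paper) & none, range $\xi$ & $\xi\,\mathrm{arccosh}^2(\alpha^{-1/2})(\ln\ln T/\ln T)^2$, optimal & $\tilde O(\sqrt T)$ above the margin\\
\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
Both of our schemes replace the binary error signal of online CP by an estimate of a polynomial that dominates the violation indicator. Table~\ref{tab} compares them with \cite{zhang}. The results are the following.

\noindent$\bullet$ We introduce the quadratic scheme \QS{}. It is safe for every sequence of constraints (Theorem~\ref{th:safe}). If the surrogate is well specified, its regret relative to the global constrained optimum is $\tilde O(T\sqrt{(\sqrt T+\gamma_T)/K})$, where $\gamma_T$ is the maximal information gain (Theorem~\ref{th:regret}).

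\noindent$\bullet$ We prove that every safe optimizer must keep an average safety margin of order $T^{1/4}/\sqrt K$ on every instance (Theorem~\ref{th:converse}). For smooth kernels, \QS{} therefore has the optimal regret on each instance with an active constraint, including the leading constant as $\delta\to0$ (Corollary~\ref{cor}).

\noindent$\bullet$ For surrogates that locate the constraint only within an interval, we introduce the Chebyshev scheme \CS{}. We determine, up to a factor $1+o(1)$, the smallest margin that any safe optimizer can exploit, and show that \CS{} attains it (Theorem~\ref{th:cheb}).

Sec.~\ref{sec:problem} states the problem and Sec.~\ref{sec:prelim} collects background. Sec.~\ref{sec:quad} presents \QS{} and Sec.~\ref{sec:converse} its converse. Sec.~\ref{sec:cheb} treats inaccurate surrogates, and Sec.~\ref{sec:end} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}
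\subsection{Optimization Problem and Feedback}
Let $\mathcal X\subset\mathbb R^d$ be compact. In round $t=1,\dots,T$, the optimizer sees a context $\cc_t$, selects $\x_t\in\mathcal X$, possibly at random, and observes
\begin{equation}
y_t=f_t(\x_t)+\epsilon_{f,t},\qquad z_t=q_t(\x_t)+\epsilon_{q,t}.
\end{equation}
The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known. The trial is unsafe if $q_t(\x_t)<0$, and we call $q_t(\x_t)$ its \emph{margin}.

An \emph{environment} is a sequence $(\cc_t,f_t,q_t)_{t\le T}$ of contexts and measurable functions. The only restriction is that a known fallback $\x_0$ satisfies $q_t(\x_0)\ge0$ for all $t$. When the contexts are distinct, as happens if they include a time stamp or have a density, the functions $q_t$ are simply the sections $q(\cc_t,\cdot)$ of one arbitrary constraint function $q$. Our safety guarantees also allow $q_t$ to depend on the past. Our converses use only sequences fixed in advance.

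\subsection{Safety Constraint and Regret}
Let $V_t=\sum_{t'\le t}\one(q_{t'}(\x_{t'})<0)$ count the violations, and let $K=\alpha T$. As in \cite{zhang}, we call an optimizer \emph{safe} if
\begin{equation}\label{eq:safe}
\Pr(V_T\le K)\ge1-\delta\quad\text{in every environment.}
\end{equation}
By averaging, \eqref{eq:safe} then also holds for an environment drawn at random before the first round.

Write $f_t^{\opt}(u)=\sup\{f_t(\x):q_t(\x)\ge u\}$ for the best value attainable with margin $u$. The \emph{regret} is
\begin{equation}
R_T=\sum_{t=1}^T\big(f_t^{\opt}(0)-f_t(\x_t)\big)^+ .
\end{equation}
The benchmark is the global constrained optimum of each round. The positive part prevents unsafe trials from earning credit.

Asymptotic statements refer to $T\to\infty$ with $\sigma$ and $\delta\in(0,1/2)$ fixed. The optimizer and the environment may depend on $T$, and so may $\alpha$ until Sec.~\ref{sec:cheb}. The letter $C$ denotes constants independent of $T$, and $\Phi$ is the standard Gaussian distribution function. We set $L=\ln(1/\delta)$, $\bar z_\delta=\Phi^{-1}(1-\delta)$, and
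\begin{equation}\label{eq:mstar}
m(\theta)=\sigma\sqrt{\frac{1-\alpha}{\alpha}}\Big(\frac{2\theta^2}{T}\Big)^{1/4},\qquad
m^*=m(2\sqrt{2L})=2\sigma\sqrt{\frac{1-\alpha}{\alpha}}\Big(\frac LT\Big)^{1/4}.
\end{equation}
These margins tend to zero exactly when $K/\sqrt T\to\infty$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Gaussian Process Surrogates}
Let $\kappa$ be a kernel on pairs $(\cc,\x)$ that equals one on the diagonal. We take its feature map to be H\"older continuous in $\x$, uniformly in $\cc$, as is the case for the radial basis function (RBF) and Mat\'ern kernels. Given $B>0$, there is then a grid $\mathcal G\subset\mathcal X$, containing $\x_0$ and of size polynomial in $T$, such that rounding $\x$ to $\mathcal G$ changes any function of RKHS norm at most $B$ by at most $1/T$.

We use Gaussian process (GP) posteriors with zero prior mean and unit noise parameter. Let $\gamma_T=\sup\frac12\ln\det(\mathbf I+\mathbf K)$, where $\mathbf K$ ranges over the Gram matrices of $T$ inputs. For at most $T$ observations, the posterior mean $\hat g$ and standard deviation $\varsigma$ have three standard properties \cite{srinivas,vakili}.

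\noindent(G1) If the inputs are independent of the noise and $\|g\|_\kappa\le B$, then at any fixed point $|g-\hat g|\le(B+\sigma u)\varsigma$ with probability at least $1-2e^{-u^2/2}$.

\noindent(G2) If inputs are added one at a time, their posterior variances just before insertion sum to at most $4\gamma_T$.

\noindent(G3) At every point, $\varsigma^2\ge1/(1+T)$.

The next two assumptions are used to bound regret. They play no role in safety.

\begin{assumption}[Well-Specified Surrogate]\label{as:model}
The contexts are fixed in advance, and $f_t=f(\cc_t,\cdot)$ and $q_t=q(\cc_t,\cdot)$ with $\|f\|_\kappa,\|q\|_\kappa\le B$.
\end{assumption}

\begin{assumption}[Shadow Price]\label{as:price}
There are constants $m_0>0$ and $0\le\lambda_-\le\lambda_+$ such that, for all $t$, we have $q_t(\x_0)\ge m_0$ and
\begin{equation}
\lambda_-u\le f_t^{\opt}(0)-f_t^{\opt}(u)\le\lambda_+u\qquad\text{for }0\le u\le m_0 .
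\end{equation}
\end{assumption}

The optimizer need not know $m_0$ or $\lambda_\pm$. The case $\lambda_->0$ is that of an active constraint. If the functions $f_t^{\opt}$ have right derivative $-\lambda$ at zero, uniformly in $t$, then $\lambda_\pm$ can be taken arbitrarily close to $\lambda$ by reducing $m_0$. For a regular problem that does not vary with $t$, this $\lambda$ is the Lagrange multiplier.

\subsection{\PS{}}
The scheme \PS{} of \cite{zhang} flags a trial when $z_t<\omega_q$. The threshold is set so that, with probability $1-\delta$, no violation escapes a flag. Online CP then ensures that at most $\alpha T$ flagged trials take place away from the fallback, which gives \eqref{eq:safe}.

For Gaussian noise, $\omega_q=(1+o(1))\sigma\sqrt{2\ln T}$. If the constraint is bounded, all but $o(T)$ trials are therefore flagged, with probability tending to one. For fixed $\alpha<1$, the scheme then spends at least $(1-\alpha-o(1))T$ rounds at the fallback, and its regret is linear whenever $\lambda_->0$.

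\subsection{Indistinguishable Constraints}
Both converses rest on the following standard bound \cite{cailow,wuyang}.

\begin{lemma}[Moment Matching]\label{lem:mm}
Let $P$ and $Q$ be laws on $\mathbb R$ with the same mean, each having bounded support or being Gaussian with variance below $\sigma^2$. Let $D_j$ be the difference of their $j$-th central moments. Then
\begin{equation}
\mathrm{KL}\big(P*\mathcal N(0,\sigma^2)\,\|\,Q*\mathcal N(0,\sigma^2)\big)\le e^{\mathrm{Var}(Q)/(2\sigma^2)}\sum_{j\ge2}\frac{D_j^2}{\sigma^{2j}j!}.
\end{equation}
\end{lemma}
\begin{proof}
Take the mean to be zero and $\sigma=1$. Relative to $\mathcal N(0,1)$, the mixture over $U$ has density $\E e^{zU-U^2/2}=\sum_j\E[U^j]\mathrm{He}_j(z)/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norm $j!$. For $U\sim Q$, this density is at least $e^{-\mathrm{Var}(Q)/2}$ by Jensen's inequality. The right-hand side thus bounds the $\chi^2$ divergence, which bounds the KL divergence.
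\end{proof}

We use the lemma as follows. Suppose that two mechanisms generate $y_t$ in the same way, and that their conditional laws of $z_t$, given the observed past and $\x_t$, have KL divergence $o(1/T)$ uniformly. By the chain rule and Pinsker's inequality, the two laws of the whole run are then at total variation distance $o(1)$.

\section{Safe BO with a Quadratic Error Signal}\label{sec:quad}
A single reading cannot reveal a violation at a small margin. However, if the surrogate predicts a positive margin, every violation is also a prediction error, and squared prediction errors can be estimated in aggregate. This section turns that observation into an algorithm.

\subsection{The Error Signal}
In round $t$, an acquisition rule proposes a point together with a forecast $l_t\in[-\infty,\infty)$ of its margin. Fix $m>0$, and call the round \emph{trusted} if $l_t\ge m$. Define
\begin{equation}
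\bar m=\frac m{1-\alpha},\qquad\tau=\sqrt{\frac LT},\qquad b=\frac{2(1+2\tau)\sigma^2\sqrt{TL}}{\bar m^2}.
\end{equation}
If the proposal is tried, the error signal is $\err_t=1$ in an untrusted round, and
\begin{equation}\label{eq:err}
\err_t=(1+2\tau)\,\frac{r_t^2-\sigma^2}{\bar m^2},\qquad r_t=z_t-l_t-\alpha\bar m,
\end{equation}
in a trusted round. The proposal is tried as long as
\begin{equation}\label{eq:rule}
\sum_{t'<t}\err_{t'}+b+1\le K .
\end{equation}
Once \eqref{eq:rule} fails, the optimizer uses $\x_0$ in all remaining rounds. The offset $\alpha\bar m$ in \eqref{eq:err} is the one that yields Cantelli's inequality, and it is needed for the optimal constant.

\subsection{\QS{}}
Set $\zeta=1/\ln T$ and
\begin{equation}\label{eq:params}
\beta=1+B+\sigma\sqrt{2\ln(4T^3|\mathcal G|)},\quad
\Gamma=4\beta^2\gamma_T\log_2T,\quad
\varepsilon=\frac4{\zeta^2}\sqrt{\frac\Gamma K},\quad
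m=(1+\zeta)m^*+\varepsilon .
\end{equation}
Following \cite{auer,valko}, the observations are split into layers $s=1,2,\dots$, each with its own GP posterior. We write $\hat f^s(\x)$, $\hat q^s(\x)$ and $\varsigma^s(\x)$ for the current posterior means and standard deviation of layer $s$ at $(\cc_t,\x)$. Algorithm~\ref{alg:q} aims at the best point with margin $m+\varepsilon$. Ties are broken by a fixed order, and a maximum over the empty set is $-\infty$.

\begin{algorithm}[t]
\caption{\QS{}, round $t$}\label{alg:q}
\lIf{\eqref{eq:rule} has failed}{try $\x_0$ and end the round}
Set $\mathcal A=\mathcal G$, $F=-\infty$, and $l(\x)=-\infty$ for all $\x$\;
\For{$s=1,2,\dots$}{
\lIf{$\mathcal A=\emptyset$}{try $\x_0$, set $\err_t=1$ and end the round}
\If{some $\x\in\mathcal A$ has $\beta\varsigma^s(\x)>2^{-s}$}{
Try $\x_t=\x$ with forecast $l_t=l(\x)$, and compute $\err_t$\;
Store the observations in layer $s_t=s$ only, and end the round\;}
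Set $l(\x)=\hat q^s(\x)-2^{-s}$ for $\x\in\mathcal A$\;
$F\leftarrow\max\big\{F,\ \max\{\hat f^s(\x)-2^{-s}:\x\in\mathcal A,\ l(\x)\ge m+\varepsilon\}\big\}$\;
$\mathcal A\leftarrow\{\x\in\mathcal A:\hat q^s(\x)+2^{-s}\ge m+\varepsilon,\ \hat f^s(\x)+2^{-s}\ge F\}$\;
}
\end{algorithm}

For $T\ge5$, property (G3) shows that the loop ends at some $s\le\log_2T$. Applying (G2) to each layer then gives
\begin{equation}\label{eq:potential}
\sum_t4^{-s_t}\le\Gamma .
\end{equation}

\subsection{Safety Guarantees}
\begin{theorem}[Safety Guarantee of \QS{}]\label{th:safe}
For every $T$, every $\alpha\in(0,1)$, every $m>0$ and every acquisition rule, the rule \eqref{eq:rule} ensures \eqref{eq:safe}.
\end{theorem}
\begin{proof}
In a trusted round, given the past and the proposal, $r_t$ is Gaussian with variance $\sigma^2$ and mean $\Delta_t=q_t(\x_t)-l_t-\alpha\bar m$. Since $l_t+\alpha\bar m\ge\bar m$, a violation implies $\Delta_t^2>\bar m^2$. For $a<1/2$, the conditional moment generating function is
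\begin{equation}\label{eq:mgf}
\E\,e^{ar_t^2/\sigma^2}=(1-2a)^{-1/2}\exp\Big(\frac{a\Delta_t^2}{(1-2a)\sigma^2}\Big).
\end{equation}
Divide $e^{ar_t^2/\sigma^2}$ by the right-hand side and multiply over the trusted rounds that are tried. This gives a nonnegative martingale with mean one. By Ville's inequality, it stays below $e^L$ with probability at least $1-\delta$.

Take $a=-\tau$ and use $\frac12\ln(1+2\tau)\ge\tau-\tau^2$. On this event, at all times,
\begin{equation}
\frac{\sum\Delta_t^2}{1+2\tau}\le\sum(r_t^2-\sigma^2)+\sigma^2\Big(\tau T+\frac L\tau\Big)=\sum(r_t^2-\sigma^2)+2\sigma^2\sqrt{TL},
\end{equation}
where the sums run over the trusted rounds so far. Adding one for each untrusted round, we obtain $V_t\le\sum_{t'\le t}\err_{t'}+b$. If $t$ is the last round in which a proposal is tried, \eqref{eq:rule} gives $V_T\le V_{t-1}+1\le K$. If there is no such round, $V_T=0$.
\end{proof}

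\subsection{Optimality Guarantees}
\begin{theorem}[Regret of \QS{}]\label{th:regret}
Let $\alpha\le1/3$ and $K/\sqrt T\to\infty$. Under Assumptions~\ref{as:model} and~\ref{as:price}, for all large $T$, with probability at least $1-\delta-1/T$,
\begin{equation}\label{eq:regret}
R_T\le\Big(1+\frac1{\ln T}\Big)\lambda_+Tm^*+C\,T\sqrt{\frac{\gamma_T}K}\,\ln^3T .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:params}, $\varepsilon=O(\sqrt{\gamma_T/K}\ln^3T)$. If $\varepsilon>\min\{1,m_0/8\}$, the claim follows from $R_T\le2BT$. Otherwise $m+\varepsilon+1/T\le m_0/2$ for large $T$, because $m^*\to0$. We analyze the run in which rule \eqref{eq:rule} is ignored, and show at the end that the rule never fails in that run.

\emph{Confidence intervals.} We may generate the noise of each layer from its own independent sequence. Whether a round reaches layer $s$, and with which set $\mathcal A$, depends only on the contexts and on the data of the lower layers. The choice made in layer $s$ depends, in addition, only on the inputs already stored there. By induction, the inputs of layer $s$ and their arrival times are independent of its noise. By (G1) and a union bound, with probability at least $1-1/T$,
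\begin{equation}\label{eq:conf}
|f_t-\hat f^s|\le\beta\varsigma^s\quad\text{and}\quad|q_t-\hat q^s|\le\beta\varsigma^s\quad\text{on }\mathcal G,\text{ for all $t$ and }s\le\log_2T.
\end{equation}
We work on this event. Whenever layer $s$ prunes $\mathcal A$, both of its estimates are then accurate to $2^{-s}$ on $\mathcal A$.

\emph{Regret.} Let $\bar\x$ maximize $f_t$ over the grid points with $q_t\ge m+\varepsilon$, a set that contains $\x_0$. We always have $F\le f_t(\bar\x)$. Hence $\bar\x$ is never removed, and $\mathcal A$ is never empty.

Consider the pruning by layer $s$ and any $\x'\in\mathcal G$ with $q_t(\x')\ge m+\varepsilon+2^{1-s}$. If $\x'$ was removed earlier, it failed the test on the objective, so that $F>f_t(\x')$. Otherwise it enters the update of $F$, so that $F\ge f_t(\x')-2^{1-s}$. In both cases every survivor $\x$ satisfies
\[
f_t(\x)\ge F-2^{1-s}\ge f_t(\x')-2^{2-s}.
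\]
Put $u=m+\varepsilon+2^{2-s_t}+1/T$. If $s_t\ge2$ and $u\le m_0$, apply this bound with $s=s_t-1$, taking for $\x'$ the grid neighbor of a point that attains $f_t^{\opt}(u)$. The regret of the round is then at most $\lambda_+u+1/T+2^{3-s_t}$. In the remaining cases $2^{-s_t}\ge\min\{1/2,m_0/8\}$, and the regret is at most $2B\le C2^{-s_t}$. By \eqref{eq:potential} and the Cauchy--Schwarz inequality,
\begin{equation}
R_T\le\lambda_+(m+\varepsilon)T+C\sqrt{T\Gamma}+C,
\end{equation}
which is within the bound \eqref{eq:regret}.

\emph{The rule never fails.} If $s_t\ge2$, the point $\x_t$ survived layer $s_t-1$, so that
\[
l_t\ge m+\varepsilon-2^{2-s_t}\qquad\text{and}\qquad0\le q_t(\x_t)-l_t\le2^{2-s_t}.
\]
Every untrusted round, including those with $s_t=1$, thus has $2^{2-s_t}>\varepsilon$. By \eqref{eq:potential}, there are at most $16\Gamma/\varepsilon^2=\zeta^4K$ such rounds. Over the trusted rounds, $\sum(q_t(\x_t)-l_t)^2\le16\Gamma\le\zeta^4K\bar m^2$. The triangle inequality gives
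\begin{equation}\label{eq:delta}
\sum\Delta_t^2\le K\bar m^2(\sqrt\alpha+\zeta^2)^2 .
\end{equation}
Now use the martingale built from \eqref{eq:mgf} with $a=\tau$, together with $-\frac12\ln(1-2\tau)\le\tau+\tau^2/(1-2\tau)$. With probability at least $1-\delta$, at all times,
\begin{equation}\label{eq:upper}
\sum(r_t^2-\sigma^2)\le\frac{\sum\Delta_t^2+2\sigma^2\sqrt{TL}}{1-2\tau}.
\end{equation}
By \eqref{eq:mstar}, we have $4\sigma^2\sqrt{TL}=K(m^*)^2/(1-\alpha)\le K\bar m^2(1-\alpha)/(1+\zeta)^2$. Combining this with \eqref{eq:delta} and \eqref{eq:upper}, the left-hand side of \eqref{eq:rule} never exceeds
\[
1+\zeta^4K+\frac{1+2\tau}{1-2\tau}\Big((\sqrt\alpha+\zeta^2)^2+\frac{1-\alpha}{(1+\zeta)^2}\Big)K=\big(1-2(1-\alpha)\zeta+o(\zeta)\big)K .
\]
This is below $K$ for large $T$. The run of Algorithm~\ref{alg:q} therefore coincides with the run just analyzed.
\end{proof}

\section{The Price of Assumption-Free Safety}\label{sec:converse}
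We now show that the margin $m^*$ is necessary. A small jitter of the true constraint is hard to tell apart from measurement noise, yet it makes many trials unsafe if they lie close to the boundary. A safe optimizer has to guard against this jitter even when it is absent.

\subsection{A Converse for Every Instance}
\begin{theorem}[Necessary Margin]\label{th:converse}
Let $\alpha\le1/3$ and $K/\sqrt T\to\infty$, and fix $m_0,\theta>0$. For every safe optimizer and every environment with $q_t(\x_0)\ge m_0$ for all $t$,
\begin{equation}\label{eq:converse}
\limsup_{T\to\infty}\ \Pr\Big(\frac1T\sum_{t=1}^T\min\{q_t(\x_t)^+,m_0\}\le m(\theta)\Big)\le\Phi(\theta-\bar z_\delta).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the event in \eqref{eq:converse}, regarded as a fixed set of sequences $(\x_1,\dots,\x_T)$. Fix $\theta'>\theta$, and choose a constant $\zeta>0$ with $(1+\zeta)m(\theta)\le(1-\zeta)m(\theta')$. Put
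\[
v=\theta'\sigma^2\sqrt{2/T},\qquad u_*=\sqrt{(1-\alpha)/\alpha},
\]
so that $u_*\ge\sqrt2$ and $u_*\sqrt v=m(\theta')\to0$.

\emph{The perturbed environment.} Let $u_t(\x)=(1+\zeta)\min\{q_t(\x)^+,m_0\}/\sqrt v$, and let $a_t(\x)$ be $u_t(\x)$ clipped to $[1/2,2u_*]$. Before the run, draw $U_1,\dots,U_T$ independently and uniformly from $[0,1]$. Keep the contexts and the objectives, and replace $q_t$ by $q_t+\nu_t$, where
\begin{equation}
\nu_t(\x)=\begin{cases}-a_t(\x)\sqrt v&\text{if }U_t\le1/(1+a_t(\x)^2),\\ \sqrt v/a_t(\x)&\text{otherwise.}\end{cases}
\end{equation}
Each $\nu_t(\x)$ has mean zero and variance $v$, and $|\nu_t(\x)|\le\rho:=2m(\theta')$. For large $T$ the fallback remains safe, so this is a valid environment.

\emph{On $\mathcal E$, the perturbed environment has too many violations.} The tangent to $1/(1+u^2)$ at $u_*$ is the decreasing function
\[
\ell(u)=\alpha\big[1+2(1-\alpha)(1-u/u_*)\big].
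\]
It satisfies $\ell(0)=3\alpha-2\alpha^2\le7/9$ and $\ell(2u_*)<0$. The cubic $1-(1+u^2)\ell(u)$ has a positive leading coefficient, a double root at $u_*$, and a positive value at zero. Its third root is therefore negative, and $\ell(u)\le1/(1+u^2)$ for all $u\ge0$.

Let $p_t$ be the probability of a violation in round $t$, given the past and $\x_t$, and write $u=u_t(\x_t)$. We claim that $p_t\ge\ell(u)$. This is trivial if $u>2u_*$. If $u\le2u_*$ and $T$ is large, then $q_t(\x_t)<m_0$, and hence $q_t(\x_t)<a_t(\x_t)\sqrt v$. Since $\x_t$ is independent of $U_t$, it follows that $p_t\ge\min\{4/5,1/(1+u^2)\}\ge\ell(u)$.

On $\mathcal E$, the average of $u_t(\x_t)$ is at most $(1-\zeta)u_*$, so that $\sum_tp_t\ge T\ell((1-\zeta)u_*)\ge(1+\zeta)K$. For $s>0$, the process $\exp(-sV_t+(1-e^{-s})\sum_{t'\le t}p_{t'})$ is a supermartingale. With $s=\ln(1+\zeta)$, Markov's inequality gives
\[
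\Pr(\mathcal E,\ V_T\le K)\le e^{-K(\zeta-\ln(1+\zeta))}\to0 .
\]
Because the optimizer is safe, $\mathcal E$ has probability at most $\delta+o(1)$ in the perturbed environment.

\emph{The perturbation looks like extra noise.} The laws of $\nu_t(\x)$ and $\mathcal N(0,v)$ share their first two moments. Their $j$-th moments are at most $v\rho^{j-2}$ and $v^{j/2}\sqrt{j!}$ in absolute value. As $v\le\rho^2$, Lemma~\ref{lem:mm} bounds the divergence in each round by $O(v^2\rho^2)=o(1/T)$. Hence $\mathcal E$ also has probability at most $\delta+o(1)$ in the original environment when $\epsilon_{q,t}$ has variance $\sigma^2+v$.

\emph{Testing the variance.} In the original environment, the likelihood ratio of variance $\sigma^2+v$ to variance $\sigma^2$ is an increasing function of $S=\sum_t(z_t-q_t(\x_t))^2$. The statistic $(S-T\sigma^2)/(\sigma^2\sqrt{2T})$ converges in law to $\mathcal N(\theta',1)$ in the first case and to $\mathcal N(0,1)$ in the second. By the Neyman--Pearson lemma, the probability of $\mathcal E$ under variance $\sigma^2$ is at most $\Phi(\theta'-\bar z_\delta)+o(1)$. Letting $\theta'\downarrow\theta$ completes the proof.
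\end{proof}

The perturbation in this proof vanishes uniformly. The full price is thus already paid for robustness to model errors of size $O(m^*)$.

\subsection{Optimality of \QS{}}
\begin{corollary}[Exact Price]\label{cor}
Let Assumptions~\ref{as:model} and~\ref{as:price} hold with $\lambda_->0$. Let $\alpha\le1/3$, and let $\gamma_T=O(T^{1/2-c})$ for some $c>0$. Define $\chi_\delta=(\bar z_\delta/\sqrt{2L})^{1/2}$, which tends to one as $\delta\to0$.

(i) If $K/\sqrt T\to\infty$, then \QS{} is safe and, with probability at least $1-\delta-o(1)$,
\begin{equation}
R_T\le(1+o(1))\lambda_+Tm^*=(2+o(1))\,\lambda_+\sigma\sqrt{1-\alpha}\ L^{1/4}\,\frac{T^{5/4}}{\sqrt K}.
\end{equation}
For any $\chi<\chi_\delta$, no safe optimizer attains $R_T\le\chi\lambda_-Tm^*$ with probability $1-\delta-o(1)$ in this environment.

(ii) A safe optimizer with $R_T/T\to0$ in probability exists only if $K/\sqrt T\to\infty$.
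\end{corollary}
\begin{proof}
The upper bound follows from Theorems~\ref{th:safe} and~\ref{th:regret}. By Assumption~\ref{as:price}, the regret of round $t$ is at least $\lambda_-\min\{q_t(\x_t)^+,m_0\}$. For $0<\chi<\chi_\delta$ we have $\chi m^*=m(\theta)$ with $\theta<2\bar z_\delta$, and the right-hand side of \eqref{eq:converse} is then strictly below $1-\delta$. This proves (i).

For (ii), suppose that $K=O(\sqrt T)$ along a subsequence and that $\Pr(R_T\le e_TT)\to1$ for some $e_T\to0$. The optimizer is also safe for any larger budget $K'$. Let $K'/\sqrt T\to\infty$ so slowly that the corresponding margin satisfies $\lambda_-m(1)\ge e_T$. This contradicts Theorem~\ref{th:converse}, since $\Phi(1-\bar z_\delta)<1$.
\end{proof}

For bounded inputs, the condition on $\gamma_T$ holds for the RBF kernel, and for Mat\'ern kernels whose smoothness exceeds half the input dimension \cite{srinivas,ma}. For rougher kernels and fixed $\alpha$, the bound \eqref{eq:regret} is $\tilde O(T^{3/4}+\sqrt{T\gamma_T})$. Its second term cannot be improved in general: Ma and Scarlett \cite{ma} prove a minimax lower bound of order $\sqrt{T\gamma_T/\ln T}$ for every non-constant continuous kernel on a compact domain, without constraints or contexts.

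\section{Safe Optimization with Inaccurate Surrogates}\label{sec:cheb}
The quadratic signal charges every prediction error, including harmless ones. This is wasteful when the errors are much larger than $T^{-1/4}$. We now find the best possible margin in that regime. Throughout this section, $\alpha\in(0,1)$ is fixed.

\subsection{Scope and Working Assumptions}
The optimizer consults $N$ \emph{advisers}. In round $t$, adviser $i$ proposes a point $\x_{t,i}$ and a forecast $l_{t,i}$, which may depend on the past. Advisers may, for instance, be BO schemes with different kernels that report the lower ends of their credible intervals. Adviser $i$ is \emph{$(m,\xi)$-accurate} if, for all $t$,
\begin{equation}
m\le l_{t,i}\le q_t(\x_{t,i})\le l_{t,i}+\xi .
\end{equation}
A fixed solution or policy with no model is an adviser that always reports $l_{t,i}=m$. It is accurate if its margins stay in $[m,m+\xi]$.

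The objectives $f_t$ are arbitrary functions with values in $[0,1]$. The regret against adviser $i$ is $\E\sum_t(f_t(\x_{t,i})-f_t(\x_t))$. Safety is still required in every environment, whether or not any adviser is accurate.

The width $\xi$ may depend on $T$, with $\xi=o(\sqrt{\ln T})$. Define $A(\alpha)=\mathrm{arccosh}(\alpha^{-1/2})$ and
\begin{equation}\label{eq:mcirc}
\Lambda_T=\ln\frac{\sigma^2\ln T}{\xi^2},\qquad n_T=\frac{\ln T}{2\Lambda_T},\qquad
m^\circ=\xi\sinh^2\Big(\frac{A(\alpha)}{2\lfloor n_T\rfloor}\Big).
\end{equation}
Note that $\Lambda_T\to\infty$. We assume that $n_T\to n_\infty$, where $n_\infty$ is either infinite or a non-integer larger than one. Roughly, $2n_T$ is the number of moments of the forecast errors that $T$ noisy readings reveal. Two cases are of main interest:

\noindent$\bullet$ If $\xi=T^{-a}$ with $0<a<1/4$, then $n_\infty=1/(4a)$, and $m^\circ/\xi$ is a staircase function of $a$.

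\noindent$\bullet$ If $\xi$ is constant, as for a bounded constraint with no model, then
\begin{equation}
m^\circ=(1+o(1))\,\xi\,A(\alpha)^2\Big(\frac{\ln\ln T}{\ln T}\Big)^2 .
\end{equation}

\subsection{\CS{}}
Let $\mathsf T_n$ denote the Chebyshev polynomial of degree $n$. The next lemma supplies the error signal.

\begin{lemma}[Chebyshev Error Signal]\label{lem:cheb}
Fix $0<\alpha_0<\alpha_1<1$ and $c\in(0,1)$. Let $1\le n\le(1-c)n_T$ and $m\ge\xi\sinh^2(A(\alpha_0)/(2n))$. For large $T$ there is a function $h:\mathbb R\to[-M,M]$, with $M=T^{1/2-c/4}$, such that for $\epsilon\sim\mathcal N(0,\sigma^2)$,
\begin{equation}\label{eq:h}
\E h(u+\epsilon)\ge\one(u<-m)\ \text{ for all }u\in\mathbb R,\qquad\E h(u+\epsilon)\le\alpha_1\ \text{ for all }u\in[0,\xi].
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $H(u)=\alpha_0\mathsf T_n(1-2u/\xi)^2$ is nonnegative, and it is at most $\alpha_0$ on $[0,\xi]$. It is at least one for $u\le-m$, because $1+2m/\xi\ge\cosh(A(\alpha_0)/n)$. Let $h_0(z)=\E H(z+\mathrm i\epsilon')$, where $\epsilon'$ is an independent copy of $\epsilon$. This is a real polynomial. The law of $\epsilon+\mathrm i\epsilon'$ is rotation invariant, so $\E h_0(u+\epsilon)=H(u)$.

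It remains to make $h_0$ bounded. Put $\rho=\xi+2\sigma\sqrt{\ln T}$, so that $\Pr(|\epsilon|>\rho-\xi)\le2/T^2$. We use the bound $|\mathsf T_n(w)|\le(2|w|+1)^n$ for complex $w$, the bound $(\E|\epsilon|^p)^{1/p}\le\sigma\sqrt p$, and $n\le\ln T$. They show that $|h_0(z)|$ for $|z|\le3\rho$, and $(\E h_0(u+\epsilon)^2)^{1/2}$ for $|u|\le2\rho$, are at most
\[
M_0=\big(C\sqrt{\ln T}/\xi\big)^{2n}=e^{n(\Lambda_T+O(1))}\in\big[1,T^{1/2-c/3}\big].
\]
Let $h_1$ equal $h_0$ on $[-\rho,\rho]$ and $M_0$ elsewhere. Then $h_1\ge h_0$ on $[-3\rho,3\rho]$. For $|u|\le2\rho$, the Cauchy--Schwarz inequality gives $\E h_1(u+\epsilon)\ge H(u)-3M_0/T$. For $u\in[0,\xi]$, it likewise gives $\E h_1(u+\epsilon)\le H(u)+3M_0/T$. For $|u|>2\rho$, we have $\E h_1(u+\epsilon)\ge M_0(1-4/T^2)$. The function $h=h_1+4M_0/T$ thus satisfies \eqref{eq:h} for large $T$.
\end{proof}

Suppose that $m\ge(1+\zeta)m^\circ$ for a constant $\zeta>0$. Take $\alpha_0<\alpha_1<\alpha$ with $\alpha_0$ close to $\alpha$, and take $c$ small. Let $n=\lfloor n_\infty\rfloor$ if $n_\infty$ is finite, and $n=\lfloor(1-c)n_T\rfloor$ otherwise. The conditions of Lemma~\ref{lem:cheb} then hold for large $T$.

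Algorithm~\ref{alg:c} uses the resulting $h$, $M$ and $\rho$. It keeps one online CP counter per adviser, and chooses among the remaining advisers by exponential weights \cite{exp3}.

\begin{algorithm}[t]
\caption{\CS{}}\label{alg:c}
Set $b=2M\sqrt{T\ln T}$ and $\eta=\sqrt{\ln(2N)/(NT)}$, and give each adviser weight $w_i=1$ and counter $E_i=0$\;
\For{$t=1,\dots,T$}{
\lIf{all weights are zero}{try $\x_0$ and end the round}
Draw $i_t=i$ with probability $p_{t,i}\propto w_i$, and try $\x_t=\x_{t,i}$\;
Clip $y_t$ to $[-\rho,1+\rho]$, and map the result $\tilde y_t$ to the loss $g_t=(1+\rho-\tilde y_t)/(1+2\rho)$\;
$w_i\leftarrow w_i\exp(-\eta g_t/p_{t,i})$\;
$\err_t=h(z_t-\max\{l_{t,i},m\})$ and $E_i\leftarrow E_i+\err_t-\alpha_1$\;
\lIf{$E_i>b$}{dismiss adviser $i$ by setting $w_i=0$}
}
\end{algorithm}

\subsection{Safety and Optimality Guarantees}
\begin{theorem}[Sharp Margin Threshold]\label{th:cheb}
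Fix $\zeta\in(0,1)$, and let $m^\circ$ be as in \eqref{eq:mcirc}. The following hold for all large $T$.

(i) If $m\ge(1+\zeta)m^\circ$ and $N=T^{o(1)}$, then \CS{} is safe, and its regret against every $(m,\xi)$-accurate adviser is $O(\sqrt{NT}\ln T)$.

(ii) If $0\le m\le(1-\zeta)m^\circ$, then every safe optimizer has regret $\Omega(T)$ against an $(m,\xi)$-accurate adviser in some environment, even with $N=1$ and $|\mathcal X|=2$.
\end{theorem}
\begin{proof}[Proof of (i)]
For each adviser $i$, subtract from $\err_t$ its conditional mean given the past and $i_t$, and sum over the rounds with $i_t=i$. By the maximal Azuma--Hoeffding inequality, this martingale stays in $[-b,b]$ with probability at least $1-2/T^2$.

By \eqref{eq:h}, the conditional mean of $\err_t$ is at least $\one(q_t(\x_t)<0)$. Also, $E_i$ never exceeds $b+M$. An adviser that is followed $T_i$ times therefore causes at most $\alpha_1T_i+3b$ violations. With probability at least $1-2N/T^2\ge1-\delta$, we obtain $V_T\le\alpha_1T+3Nb\le\alpha T$, since $Nb=o(T)$. This proves safety.

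Let adviser $i$ be accurate. Its conditional means are at most $\alpha_1$, so it is dismissed with probability at most $2/T^2$. Let $T'$ be the round of its dismissal, or $T$ if there is none. Write $\hat g_{t,j}=g_t\one(i_t=j)/p_{t,j}$ for advisers that have not been dismissed. Dismissals only reduce the total weight. The usual potential argument, based on $e^{-x}\le1-x+x^2/2$ for $x\ge0$, thus gives
\[
\sum_{t\le T'}(g_t-\hat g_{t,i})\le\frac{\ln N}\eta+\frac\eta2\sum_{t\le T'}\sum_jp_{t,j}\hat g_{t,j}^2 .
\]
The right-hand side has expectation at most $\ln N/\eta+\eta NT/2$. The event $\{t\le T'\}$ is determined before round $t$, and clipping changes the mean of $y_t$ by $O(1/T)$. Taking expectations and multiplying by $1+2\rho=O(\sqrt{\ln T})$ bounds the regret up to $T'$ by $O(\sqrt{NT}\ln T)$. The later rounds add at most $2/T$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=\lfloor n_\infty\rfloor$ if $n_\infty$ is finite, and $n=\lceil(1+c)n_T\rceil$ otherwise. Fix $\alpha<\alpha_2<\alpha_3<1$, and put $w^*=\cosh(A(\alpha_3)/n)$. If $c>0$ is small and $\alpha_3$ is close to $\alpha$, then $w^*>1+2m/\xi$ for large $T$.

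\emph{Two laws with matching moments.} Let $\pi_0,\dots,\pi_{2n}$ be the values at $w^*$ of the Lagrange basis polynomials for the nodes $w_j=\cos(j\pi/(2n))$. Since $w^*>1$, the sign of $\pi_j$ is $(-1)^j$. Interpolating the polynomials $1$ and $\mathsf T_{2n}$ gives $\sum_j\pi_j=1$ and $\sum_j|\pi_j|=\mathsf T_{2n}(w^*)=2/\alpha_3-1$. Writing $[w]$ for the unit mass at $w$, it follows that
\begin{equation}
P=\alpha_3\sum_{j\text{ even}}\pi_j[w_j]\qquad\text{and}\qquad Q=\alpha_3[w^*]+\alpha_3\sum_{j\text{ odd}}|\pi_j|[w_j]
\end{equation}
are probability laws. Interpolation is exact up to degree $2n$, so they share their first $k=2n$ moments.

When $n_\infty$ is finite, we match one more moment. The measure $Q-\alpha_2[w^*]$ has $n+1$ atoms, so the Hankel matrix of its moments of orders $0,\dots,2n$ is positive definite. By Gauss quadrature, these moments, together with any prescribed moment of order $2n+1$, belong to a positive measure with $n+1$ atoms. Substituting such a measure for $Q-\alpha_2[w^*]$, we make $P$ and $Q$ share $k=2n+1$ moments. The new atoms do not depend on $T$.

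In both cases, $P$ is supported on $[-1,1]$, the law $Q$ has mass at least $\alpha_2$ at $w^*$, and the support of $Q$ is bounded independently of $T$. The ratio $\vartheta=(k+1)/(2n_T)$ converges to a finite limit larger than one.

\emph{Two environments.} Let $\mathcal X=\{\x_0,\x_1\}$, with $f_t(\x_0)=0$, $f_t(\x_1)=1$ and $q_t(\x_0)=1$. The adviser always proposes $\x_1$ with forecast $m$. Set
\[
q_t(\x_1)=m+\xi(1-W_t)/2,
\]
where the $W_t$ are drawn independently before the run, either all from $P$ or all from $Q$. Under $P$, the adviser is $(m,\xi)$-accurate. Under $Q$, each trial of $\x_1$ is unsafe with conditional probability at least $\alpha_2$.

Under $Q$, the number $T_1$ of trials of $\x_1$ therefore satisfies $V_T\ge\alpha_2T_1-T^{2/3}$ with probability $1-o(1)$, by the Azuma--Hoeffding inequality. Safety then forces
\begin{equation}\label{eq:few}
\Pr\big(T_1\le(\alpha T+T^{2/3})/\alpha_2\big)\ge1-\delta-o(1).
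\end{equation}
By Lemma~\ref{lem:mm}, the divergence between the two laws of $z_t$ is at most
\[
e^{C\xi^2}\Big(\frac{C\xi^2}{k+1}\Big)^{k+1}=T^{-\vartheta+o(1)}=o(1/T).
\]
Here we used $\xi^2=o(\ln T)$ and $k+1=\vartheta\ln T/\Lambda_T$, which gives $\ln((k+1)/\xi^2)=(1+o(1))\Lambda_T$. Hence \eqref{eq:few} also holds under $P$. The regret averaged over $P$ is then at least $(1-\delta)(1-\alpha/\alpha_2)T-o(T)$, and some fixed sequence $W_1,\dots,W_T$ attains this bound.
\end{proof}

\section{Conclusions}\label{sec:end}
We have determined the cost of limiting safety violations for arbitrary contextual constraints that are observed in Gaussian noise. With a good surrogate, a margin of order $\sigma T^{1/4}/\sqrt K$ is necessary on every instance and is sufficient. At a fixed violation rate, the optimal regret is therefore of order $T^{3/4}$, and no budget of order $\sqrt T$ permits sublinear regret. With a poor surrogate or none, the exploitable margin has the sharp threshold \eqref{eq:mcirc}, which still vanishes for bounded constraints.

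Several limits of these results should be noted. We assume Gaussian noise of known variance, whereas \cite{zhang} needs only a tail bound. The converses rely on contexts or time variation, and they do not apply when the constraint is known to be one fixed function of $\x$ alone. At a fixed $\delta$, the constants in Corollary~\ref{cor} differ by the factor $\chi_\delta$, which is about $0.88$ for $\delta=0.01$. The optimality results are asymptotic, and we have not evaluated the schemes experimentally. Unknown noise laws, multiple constraints, and the exact constant for context-dependent shadow prices remain open.

\end{document}
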